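\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\title{Sharp Scaling Thresholds for the Gauss--Newton Method\\
in Underparameterized Univariate Arctan Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the output scale $\alpha$ is large, the undamped Gauss--Newton flow trains an underparameterized network at a rate that does not depend on the least singular value $2\lambda_0$ of the initial Jacobian. Existing guarantees ask for $\alpha$ of order $\lambda_0^{-2}$ or $\lambda_0^{-3}$. We determine the necessary scale for randomly initialized shallow arctan networks of width $m$, without biases and with a frozen output layer. The inputs are scalars in a compact subinterval of $(0,1)$, the loss is quadratic, and the labels are polynomially many noisy values of a teacher network. With high probability $\lambda_0\le e^{-cm}$, and there are two thresholds, which we locate up to a factor $\exp(O(\log^3m))$. The first is $\lambda_0^{-1}$. Above it, the flow converges geometrically. Below it, two neurons collide at a time of about $\alpha\lambda_0$, and the flow ceases to exist with the loss almost unchanged. The second is $\lambda_0^{-2}$. Between the two, Gauss--Newton with any loss-decreasing step sizes in $[0,1]$ needs about $1/(\alpha\lambda_0^2)$ iterations, whereas $O(\log(1/\lambda_0))$ full steps suffice. For the corresponding tanh networks with well-spread inputs and noisy labels, we prove that the flow breaks down at every scale $\alpha\le e^{cm}$.
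\end{abstract}

\section{Introduction}

Gauss--Newton preconditioning is meant to make training insensitive to ill-conditioning. For underparameterized networks, \citet{cayci} made this precise by viewing the undamped Gauss--Newton flow as a Riemannian gradient flow on the manifold of predictors. The resulting convergence rate is free of the least singular value $2\lambda_0$ of the Jacobian at initialization. The conditioning reappears in the factor $\alpha$ that multiplies the output of the network. In that analysis, geodesic convexity of the loss requires $\alpha$ of order $\lambda_0^{-2}$, and the convergence theorem takes $\alpha$ of order $\lambda_0^{-3}$. Since $\lambda_0$ can be exponentially small in the width, these conditions are severe. Are they artifacts of a local analysis, or does the flow fail without them? And does the rate survive discretization whenever the flow converges?

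\subsection{Main Contributions}

We answer both questions for networks with one hidden layer of width $m$, scalar inputs, no biases and a frozen output layer, under the standard random initialization and the quadratic loss. The sample size $n>m$ is polynomial in $m$.

\begin{itemize}
\item \textbf{Two sharp thresholds for arctan networks.} Suppose that the inputs are positive and bounded by a constant less than one, and that the labels are noisy values of a teacher network (Assumption~\ref{as:arctan}). The following hold with high probability, up to factors $\exp(O(\log^3m))=\lambda_0^{-o(1)}$.
\begin{itemize}
\item \emph{The exponent three can be lowered to one.} For $\alpha$ above $\lambda_0^{-1}$, the flow converges at rate $e^{-t}$ to the best predictor in a neighborhood of the initialization (Theorem~\ref{thm:conv}).
\item \emph{It cannot be lowered further.} For $\alpha$ below $\lambda_0^{-1}$, the flow has lifespan $\alpha\lambda_0$ and ends in a collision of two neurons (Theorem~\ref{thm:break}).
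\item \emph{Descent methods need the exponent two.} For $\alpha$ between $\lambda_0^{-1}$ and $\lambda_0^{-2}$, the best loss-decreasing choice of step sizes in $[0,1]$ takes $1/(\alpha\lambda_0^2)$ iterations to reach a polynomially small optimality gap. Full steps take $O(\log(1/\lambda_0))$ iterations (Theorem~\ref{thm:disc}).
\end{itemize}
\item \textbf{An exponential lower bound for tanh networks.} For inputs that fill an interval in $(0,1]$ and any bounded target with Gaussian label noise, the flow breaks down in exponentially short time for all $\alpha\le e^{cm}$, with any prescribed probability less than one (Theorem~\ref{thm:tanh}). The noise may be exponentially small.
\end{itemize}

The main difficulty in Theorem~\ref{thm:break} is that the flow must be followed all the way to the singularity, while its Gram matrix degenerates. We do this using the random signs of the output layer. They send the fastest neurons left or right at random, and since neurons cannot pass one another, each is trapped within $O(\log m)$ spacings of its starting point.

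\subsection{Related Works}

\paragraph{Gauss--Newton and output scaling.} The closest work is \citet[Section~4]{cayci}, whose model, initialization and dynamics we use. \citet{zheng} extend that framework to Hilbert spaces, under a condition that also involves $\lambda_0^{-2}$, and discretize it with the exponential map. The scale $\alpha$ comes from lazy training \citep{chizat}. For gradient flow on a finite horizon, \citet{boix} give a tight condition on $\alpha$, with a one-parameter quadratic model as the extremal example. Our lower bounds concern typical initializations of a network.

\paragraph{Geometry of ill-conditioned least squares.} \citet{transtrum} argue, by interpolation heuristics and experiments, that model manifolds are thin ribbons whose widths follow the singular values of the Jacobian. They also argue that fitting algorithms run into the boundary, and that the parameter-effects curvature of \citet{bates} dominates the other curvatures. Our theorems prove quantitative forms of these predictions for one class of random networks. \citet{quinn} bound the widths by polynomial approximation, an idea that we use for Theorem~\ref{thm:tanh}. Exponential ill-conditioning of Cauchy matrices is well known \citep{beckermann}, and collisions of nodes along moment-preserving curves are studied by \citet{goldman}. We know of no earlier determination of the lifespan of the flow from a random initialization.

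\paragraph{Step-size control.} It is classical that insisting on a smaller residual can force tiny Newton steps on ill-conditioned problems, and that affine-covariant estimates avoid this \citep{ascher,deuflhard}. Our upper bounds are in that spirit. Theorem~\ref{thm:disc} quantifies the effect for random networks, over all step-size rules in $[0,1]$ at once.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $P^\perp=I-P$ for an orthogonal projection $P$. The width $m$ is always sufficiently large. Positive constants $c,C$ may change between occurrences and depend only on the quantities declared fixed in the assumptions. \emph{With high probability} means with probability tending to one as $m\to\infty$. We put
\[
\Gamma=\exp(C_1\log^3m),
\]
where $C_1$ is a large constant chosen after all the others.

\section{Problem Setting and the Undamped Dynamics}

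\subsection{Regression Setting}

Let $\sigma\in\{\arctan,\tanh\}$, let $x_1,\dots,x_n\in(0,1]$ be distinct inputs with $n>m$, and let $y\in\bR^n\setminus\{0\}$ be the labels. Draw independent uniform signs $c_i$ and weights $w_{0,i}\sim\mathcal N(0,1)$ for $1\le i\le m$. The centered network and the risk are
\[
f_j(w)=\frac1{\sqrt m}\sum_{i=1}^mc_i\big[\sigma(w_ix_j)-\sigma(w_{0,i}x_j)\big],
\qquad \cR(w)=\tfrac12\|\alpha f(w)-y\|^2 .
\]
This is the shallow model of \citet{cayci} in dimension one, with a normalizing constant absorbed into $\alpha$. Call $w$ \emph{regular} if $\D f(w)$ has rank $m$. The initialization is almost surely regular. For arctan this follows from Lemma~\ref{lem:cauchy}(a). For tanh, the functions $v\mapsto\sigma'(vx_j)$ have distinct decay rates and so are linearly independent, which makes the Gram determinant a nonzero analytic function of $w$.

Let $2\lambda_0$ be the least singular value of $\D f(w_0)$. On the regular set, the Gauss--Newton flow is
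\begin{equation}\label{eq:flow}
\dot w_t=\frac1\alpha\big[\D^\top f(w_t)\D f(w_t)\big]^{-1}\D^\top f(w_t)\big(y-\alpha f(w_t)\big).
\end{equation}
Its \emph{lifespan} $T\in(0,\infty]$ is the right endpoint of the maximal solution starting at $w_0$.

\subsection{The Flow in Ordered Coordinates}

Put $u_i=\operatorname{sign}(w_{0,i})w_i$ and $\eps_i=c_i\operatorname{sign}(w_{0,i})$, and relabel the neurons so that the initial values satisfy $0<u_1^0<\dots<u_m^0$. The $\eps_i$ are independent uniform signs, independent of $u^0$. We use $u$ and $w$ interchangeably. With $\beta=\alpha/\sqrt m$ and $\phi(v)=(x_j\sigma'(vx_j))_{j\le n}$, the prediction and the residual are
\[
z(u)=\alpha f(w)=\beta\sum_i\eps_i\int_{u_i^0}^{u_i}\phi(v)\dd v,\qquad r=y-z(u).
\]
At a regular point, the tangent space has the basis $\phi(u_1),\dots,\phi(u_m)$. Let $P_u$ be the orthogonal projection onto it, and let $\ell_1(u),\dots,\ell_m(u)$ be the dual basis within it. Then $d_i(u):=1/\|\ell_i(u)\|$ is the distance from $\phi(u_i)$ to the span of the other $\phi(u_l)$. Equation \eqref{eq:flow} becomes
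\begin{equation}\label{eq:uflow}
\dot u_i=G_i(u):=\frac{\eps_i}{\beta}\ip{\ell_i(u)}{r},\qquad \dot z=P_ur,\qquad \dot\cR=-\|P_ur\|^2 .
\end{equation}
Since $\phi$ is even, the $|u_i|$ are distinct at regular points. Hence, for $t<T$,
\begin{equation}\label{eq:basic}
|u_1|<u_2<\dots<u_m,\qquad \|r\|\le\|y\|,\qquad \|z\|\le t\|y\|,\qquad \cR(w_t)\ge e^{-2t}\cR(w_0).
\end{equation}
Write $d_i=d_i(u^0)$, and let $d_*=d_{i_*}$ be the smallest of these numbers. The pseudoinverse of $\D f$ has rows $\pm\sqrt m\,\ell_i$, so
\begin{equation}\label{eq:dstar}
2\alpha\lambda_0\le\beta d_*\le2\sqrt m\,\alpha\lambda_0 .
\end{equation}
For $p\in\bR^n$ put $F_p(v)=\ip p{\phi(v)}$. We will often use the following standard estimate.

\begin{lemma}\label{lem:zeros}
If $\|p\|=1$ and $F_p$ has $n_0$ distinct zeros in $[-R,R]$, then $|F_p|\le2\sqrt n\,(\tanh\pi R)^{n_0}$ on $[-R,R]$.
\end{lemma}
\begin{proof}
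On the strip $|\operatorname{Im}v|\le\frac12$, the function $F_p$ is holomorphic and bounded by $2\sqrt n$. For each zero $v_0$, divide by $\tanh(\pi(v-v_0)/2)$. This factor has modulus one on the boundary of the strip and at infinity, so the maximum principle gives the claim.
\end{proof}

\section{Gauss--Newton Dynamics for Arctan Networks: Sharp Thresholds}\label{sec:arctan}

Throughout this section $\sigma=\arctan$, and the data satisfy the following condition.

\begin{assumption}\label{as:arctan}
Fix $A>1$, $\bar x\in(0,1)$, and a finite linear combination $y^\circ$ of functions $x\mapsto\arctan(vx)$. We have $m<n\le m^A$ and $x_j\in[m^{-A},\bar x]$. The labels are
\[
y_j=y^\circ(x_j)+e_j+\tau\xi_j,
\]
where $\tau\in[m^{-A},1]$, the noise $\xi\sim\mathcal N(0,I_n)$ is independent of the initialization, and $e$ is deterministic with $\|e\|\le\tau m^{3/5}$.
\end{assumption}

No separation of the inputs is required. Through $e$, the assumption also covers every target bounded by one when $n\le\tau^2m^{6/5}$. With high probability $\|\xi\|\le2\sqrt n$ and $\|y\|\le m^C$, and we work on this event.

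\subsection{Structure of the Jacobian}

Put $s_i=u_i^2$ and $b_j=x_j^{-2}>1$. Then $\phi_j(u_i)=\sqrt{b_j}/(s_i+b_j)$, so the Jacobian is a scaled Cauchy matrix. For a polynomial $Q$ of degree less than $m$, define
\[
B_u(s)=\prod_{l}(s-s_l),\qquad (S_uQ)_j=-\sqrt{b_j}\,\frac{Q(-b_j)}{B_u(-b_j)} .
\]
The map $S_u$ is injective. For $s\ge0$, let $\Lambda_u(s)$ be the unique vector in its range with $\ip{\Lambda_u(s)}{S_uQ}=Q(s)$ for all $Q$. Put
\[
N_u(s)=\|\Lambda_u(s)\|,\qquad \psi_u(s)=\frac{\Lambda_u(s)}{N_u(s)},\qquad
\varrho(u,u')=\max_j\Big|\log\frac{B_u(-b_j)}{B_{u'}(-b_j)}\Big|\le\sum_i|s_i-s_i'| .
\]
The next lemma shows that the directions of the dual vectors are stable, however ill-conditioned the Jacobian is.

\begin{lemma}[Dual basis]\label{lem:cauchy}\leavevmode
\begin{enumerate}
\item A point $u$ is regular if and only if the $s_i$ are distinct. In that case $\ell_i(u)=\Lambda_u(s_i)/B_u'(s_i)$, and so $d_i(u)=|B_u'(s_i)|/N_u(s_i)$.
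\item If $0\le s\le s'$, then $\|\psi_u(s')-\psi_u(s)\|\le2(s'-s)$ and
\[
N_u(s)\le N_u(s')\le\big(1+\bar x^2(s'-s)\big)^{m-1}N_u(s).
\]
\item If $\varrho=\varrho(u,u')\le\frac1{10}$, then $\|\Lambda_{u'}(s)-\Lambda_u(s)\|\le3\varrho N_u(s)$ and $\|\psi_{u'}(s)-\psi_u(s)\|\le6\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For distinct $s_i$, partial fractions give $S_uQ=\sum_i\phi(u_i)Q(s_i)/B_u'(s_i)$. Thus the $\phi(u_i)$ span the $m$-dimensional range of $S_u$, and the formula for $\ell_i$ follows.

(b) Let $Q_0,\dots,Q_{m-1}$ be the orthonormal polynomials for the inner product $\ip{S_uQ}{S_u\tilde Q}$, with positive leading coefficients. Then $\ip{\Lambda_u(s)}{\Lambda_u(s')}=\sum_kQ_k(s)Q_k(s')$. The inner product comes from a positive measure on the points $-b_j$, so all zeros of the $Q_k$ lie in $(-\infty,-\bar x^{-2}]$. This gives the bounds on $N_u$, and shows that the angle between $\psi_u(s)$ and $\psi_u(s')$ is acute.

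A vector $p$ in the range of $S_u$ that is orthogonal to $\psi_u(s)$ has the form $S_u((\cdot-s)Q)$. With $D=\operatorname{diag}((b_j+s')/(b_j+s))$, the vector $Dp=S_u((\cdot-s')Q)$ is orthogonal to $\psi_u(s')$. Hence $|\ip{\psi_u(s')}p|\le\|I-D\|\|p\|\le(s'-s)\|p\|$, and the sine of the angle is at most $s'-s$.

(c) Now let $D=\operatorname{diag}(B_u(-b_j)/B_{u'}(-b_j))$, so that $S_{u'}=DS_u$. If $P$ projects onto the range of $S_{u'}$, then $\Lambda_{u'}=PD^{-1}\Lambda_u$ and $P^\perp D\Lambda_u=0$. Therefore
\[
\Lambda_{u'}-\Lambda_u=P(D^{-1}-I)\Lambda_u+P^\perp(D-I)\Lambda_u ,
\]
which has norm at most $2(e^\varrho-1)N_u\le3\varrho N_u$. Normalizing at most doubles the relative error.
\end{proof}

Put $\gamma=10\log m/m$, $L=\lceil2\log_2m\rceil$, $\bar u=m^{-5/16}$ and $u_0^0=0$.

\begin{lemma}[Random initialization]\label{lem:init}
With high probability the following hold.
\begin{enumerate}
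\item $u_{i+1}^0-u_i^0\ge m^{-3}$ for $0\le i<m$. Also $u_m^0\le\log m$, and at least $m/2$ of the $u_i^0$ lie in $(0,1]$.
\item $u_{i+1}^0-u_i^0\le\gamma$ whenever $u_i^0\le\frac12$. Every interval of length $\rho\ge\gamma$ contains at most $Cm\rho$ of the $u_i^0$.
\item Any $L$ consecutive terms of the sequence $(-1)^i\eps_i$ contain both signs.
\item $d_i\ge\exp(m^{1/3})\,d_*$ whenever $u_i^0\ge\bar u$.
\item $\lambda_0\le e^{-cm}$.
\end{enumerate}
\end{lemma}

From now on we work on this event. By \eqref{eq:uflow}, neurons with small $d_i$ can move fast, and (d) places the fastest ones near the origin. They remain fast under a rearrangement of a few spacings.

\begin{lemma}\label{lem:fast}
Let $u$ be regular, with $\big||u_l|-u_l^0\big|\le L\gamma$ for all $l$ and $\varrho(u,u^0)\le\frac1{10}$. Then $d_i(u)\le\exp(C\log^3m)\,d_*$ for $i_*\le i\le i_*+L$.
\end{lemma}

\noindent Appendix~\ref{app:arctan} contains the proofs of these two lemmas and the other proofs omitted from this section.

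\subsection{Convergence above the Threshold}

Let $\cW=\{u:\|u-u^0\|_\infty\le m^{-7}\}$. All its points are regular by Lemma~\ref{lem:init}(a). We measure displacements in the weighted norm $\|h\|_*=\max_id_i|h_i|$, in which the network is almost linear on $\cW$.

\begin{lemma}[Secant estimates]\label{lem:secant}
Let $u,u'\in\cW$, $h=u'-u$ and $\Delta=z(u')-z(u)$. For every $i$,
\begin{enumerate}
\item $d_i\|\ell_i(u')-\ell_i(u)\|\le Cm^4\|h\|_\infty$, and in particular $d_i(u)=(1+O(m^{-3}))d_i$;
\item $d_i\,\big|\ip{\ell_i(u)}{\Delta}/\beta-\eps_ih_i\big|\le m^5\|h\|_\infty\|h\|_*$;
\item $\|P_u^\perp\Delta\|\le\beta m^2\|h\|_\infty\|h\|_*$.
\end{enumerate}
\end{lemma}

Apply (b) at an index attaining $\|h\|_*$, and then use \eqref{eq:dstar}, (c) and (a). On $\cW$ this gives
\begin{equation}\label{eq:reach}
\|h\|_*\le\frac{2\|\Delta\|}\beta,\quad
\|h\|_\infty\le\frac{\|\Delta\|}{\alpha\lambda_0},\quad
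\|P_u^\perp\Delta\|\le\frac{2m^2\|\Delta\|^2}{\alpha\lambda_0},\quad
\|G(u)\|_\infty\le\frac{\|P_ur\|}{\alpha\lambda_0}.
\end{equation}
The third inequality has the form of the reach condition of \citet{federer}. It bounds the curvature of the predictor manifold by $O(m^2/(\alpha\lambda_0))$, where the general bound of \citet{cayci} has order $1/(\alpha\lambda_0^2)$. We abbreviate
\[
\omega=\frac{\|y\|}{\alpha\lambda_0},\qquad V(u)=\cR(u)-\min_{\cW}\cR .
\]

\begin{theorem}[Convergence above the threshold]\label{thm:conv}
Let the inputs satisfy Assumption~\ref{as:arctan}. With high probability, the following holds for all labels $y$ and all $\alpha\ge m^8\|y\|/\lambda_0$. The risk has a unique minimizer $u^\star$ on $\cW$, and it is an interior point. The flow has $T=\infty$, stays in $\cW$, and satisfies
\[
V(w_t)\le e^{-t}V(w_0),\qquad \D^\top f(w_t)\D f(w_t)\succcurlyeq\lambda_0^2I\qquad\text{for all }t\ge0 .
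\]
\end{theorem}
\begin{proof}
We have $\omega\le m^{-8}$. If $\cR(u)\le\cR(u^0)$, then $\|r\|\le\|y\|$ and $\|z(u)\|\le2\|y\|$. So \eqref{eq:reach} gives
\begin{equation}\label{eq:sub}
u\in\cW,\ \ \cR(u)\le\cR(u^0)\quad\Longrightarrow\quad\|u-u^0\|_\infty\le2\omega,\ \ \|G(u)\|_\infty\le\omega .
\end{equation}
Thus the flow never reaches $\partial\cW$, and $T=\infty$. Likewise, any minimizer $u^\star$ on $\cW$ is interior, so its residual $r^\star$ is normal to the tangent space at $u^\star$.

For $u\in\cW$ put $\Delta=z(u^\star)-z(u)$. Then $V(u)=\frac12\|\Delta\|^2+\ip{r^\star}{\Delta}$, and $|\ip{r^\star}\Delta|\le2m^2\omega\|\Delta\|^2$ by \eqref{eq:reach}. Hence
\begin{equation}\label{eq:growth}
\tfrac14\|\Delta\|^2\le V(u)\le\|\Delta\|^2 ,
\end{equation}
which with \eqref{eq:reach} gives uniqueness. If moreover $\cR(u)\le\cR(u^0)$, then
\begin{equation}\label{eq:pl}
V(u)=\ip r\Delta-\tfrac12\|\Delta\|^2\le\|P_ur\|\|\Delta\|-\big(\tfrac12-2m^2\omega\big)\|\Delta\|^2\le\|P_ur\|^2 .
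\end{equation}
So $\dot V\le-V$. By Lemma~\ref{lem:secant}(a), each row of the pseudoinverse of $\D f$ changes on $\cW$ by a relative error $O(m^{-3})$. Its operator norm therefore changes by a relative error $O(m^{-5/2})$, which proves the last claim.
\end{proof}

\begin{remark}[The comparison class]
The ball used by \citet{cayci} has exponentially small radius here, so it lies inside $\cW$. The existence of an interior critical point is a hypothesis in that work. For $\cW$ it is part of the conclusion.
\end{remark}

\subsection{Breakdown below the Threshold}

Let $K_0$ be the number of neurons with $u_i^0<\bar u$. By Lemma~\ref{lem:init}, $K_0>L$ and $i_*\le K_0$. Put $K_1=K_0+L$, $\kappa=9L\bar u^2$ and $\zeta=\exp(-\log^2m)$. Let $\cU$ be the set of regular $u$ such that
\[
|u_i|\le2\bar u\ \ (i\le K_1),\qquad |u_i-u_i^0|\le\zeta\ \ (i>K_1),\qquad \sum_i|s_i-s_i^0|\le\kappa .
\]
This set contains $u^0$, as well as points arbitrarily close to collisions. On all of it, the labels act on the small neurons with one common sign.

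\begin{lemma}[A common sign]\label{lem:sign}
With high probability there is $\chi\in\{\pm1\}$ such that $\chi\ip{\psi_u(s_i)}y\ge\tau/(2\log m)$ for all $u\in\cU$ and all $i\le K_1$.
\end{lemma}

\begin{theorem}[Breakdown below the threshold]\label{thm:break}
Under Assumption~\ref{as:arctan}, with high probability, every $\alpha\le1/(\Gamma^2\lambda_0)$ gives
\[
\alpha\lambda_0/\Gamma\le T\le\Gamma\alpha\lambda_0 .
\]
The limit $w_T=\lim_{t\uparrow T}w_t$ exists and has $|w_{T,i}|=|w_{T,l}|$ for some $i\ne l$. Moreover, $\cR(w_T)\ge(1-2/\Gamma)\cR(w_0)$.
\end{theorem}
\begin{proof}
Inside $\cW$ we have $\|\dot u\|_\infty\le\omega$ by \eqref{eq:reach}. Hence $T\ge m^{-7}/\omega\ge\alpha\lambda_0/\Gamma$.

For the upper bound, put $t_0=\beta d_*\exp(C_0\log^3m)$, with $C_0$ to be fixed in Step~3. By \eqref{eq:dstar}, $t_0\le\Gamma\alpha\lambda_0\le1/\Gamma$. So \eqref{eq:basic} gives $\|z\|\le\tau/(4\log m)$ up to time $t_0$. Put $\theta_i=\chi\eps_i(-1)^{m-i}$. Along the flow, $B_u'(s_i)$ has sign $(-1)^{m-i}$. Lemmas~\ref{lem:cauchy}(a) and~\ref{lem:sign} therefore show that, whenever $t\le t_0$ and $u(t)\in\cU$,
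\begin{equation}\label{eq:speed}
\theta_i\dot u_i=\frac{\chi\ip{\psi_u(s_i)}{r}}{\beta d_i(u)}\ge\frac{\tau}{4\beta d_i(u)\log m}>0\qquad(i\le K_1).
\end{equation}
By Lemma~\ref{lem:init}(c), we can choose $K\in(K_0,K_1]$ with $\theta_K=-1$. Call a time $t<T$ with $t\le t_0$ \emph{good} if, throughout $[0,t]$,
\[
\theta_i\dot u_i\ge0\ \ (i\le K),\qquad |u_i-u_i^0|\le\zeta\ \ (i>K).
\]
Time zero is good by \eqref{eq:speed}. In Steps~1 and~2 we show that both inequalities are strict up to any good time.

\emph{Step 1: the first $K$ neurons trap one another.} Let $i\le K$. There is an index $l\ge2$ with $i\le l\le\min(i+L,K)$ and $\theta_l=-1$. The order is preserved, so $|u_i|\le u_l\le u_l^0$. If $i>L$, there is also $l\in[i-L,i-1]$ with $\theta_l=1$, and then $|u_i|\ge u_l\ge u_l^0$. Thus
\begin{equation}\label{eq:trap}
u^0_{\max(i-L,0)}\le|u_i|\le u^0_{\min(i+L,K)}\qquad(i\le K).
\end{equation}
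Each initial gap lies in at most $2L$ of these intervals, so $\sum_{i\le K}|s_i-s_i^0|\le2Ls_K^0\le8L\bar u^2$. The other neurons add at most $Cm\zeta\log m$ to this sum. Hence $u\in\cU$, and \eqref{eq:speed} holds.

\emph{Step 2: the other neurons barely move.} Let $i>K$. We compare $B_u'(s_i)$ with its initial value. All initial gaps between the $s_l$ are at least $m^{-6}$. Thus each factor $s_i-s_l$ with $l>K$ changes by a relative error at most $m^7\zeta$. For the remaining factors, \eqref{eq:trap} gives a telescoping product:
\[
\prod_{l\le K}\frac{s_i-s_l}{s_i^0-s_l^0}
\ge\frac12\prod_{l\le K}\frac{s_i^0-s^0_{\min(l+L,K)}}{s_i^0-s_l^0}
=\frac12\prod_{l\le L}\frac{s_i^0-s_K^0}{s_i^0-s_l^0}\ge e^{-C\log^2m}.
\]
Lemma~\ref{lem:cauchy} gives $N_u(s_i)\le2N_{u^0}(s_i^0)$. By Lemma~\ref{lem:init}(d), $d_i(u)\ge\exp(m^{1/3}-C\log^2m)d_*$. Since $|\dot u_i|\le\|y\|/(\beta d_i(u))$,
\[
|u_i-u_i^0|\le\|y\|\exp\big(C_0\log^3m+C\log^2m-m^{1/3}\big)\le\zeta/2 .
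\]
By continuity, every time $t<T$ with $t\le t_0$ is therefore good.

\emph{Step 3: the fastest neuron runs out of room.} At good times Lemma~\ref{lem:fast} applies, by \eqref{eq:trap} and Lemma~\ref{lem:init}(b). So \eqref{eq:speed} gives
\[
\theta_{i_*}\dot u_{i_*}\ge\frac{\exp(-C\log^3m)}{\beta d_*}\ge\frac2{t_0},
\]
where $C$ does not depend on $C_0$ and we take $C_0=C+1$. But $|u_{i_*}-u^0_{i_*}|\le4\bar u<1$. Hence every good time is less than $t_0/2$, and $T\le t_0/2\le\Gamma\alpha\lambda_0$.

The first $K$ coordinates are monotone and bounded, and the others have bounded speed. So $w_T$ exists. It is not regular, since the solution is maximal. Lemma~\ref{lem:cauchy}(a) gives the collision, and \eqref{eq:basic} gives the bound on the risk.
\end{proof}

\begin{remark}[The price of the conditioning-free rate]
Since $\lambda_0\le e^{-cm}$, Theorems~\ref{thm:conv} and~\ref{thm:break} place the threshold at $\alpha=\lambda_0^{-1+o(1)}$. At the usual scale $\alpha=1$, or any scale polynomial in $m$, the flow exists only for an exponentially short time. This happens even for a teacher with one neuron and polynomially small noise.
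\end{remark}

\subsection{A Second Threshold in Discrete Time}

The Gauss--Newton iteration with step sizes $\eta_k$ is
\[
u^{(k+1)}=u^{(k)}+\eta_kG(u^{(k)}),\qquad u^{(0)}=u^0 .
\]
Write $V_k=V(u^{(k)})$. The second-order error of a step is almost tangent to the predictor manifold. It does little harm to convergence in the norm $\|\cdot\|_*$, but it can raise the loss enormously.

\begin{theorem}[The cost of descent]\label{thm:disc}
Under Assumption~\ref{as:arctan}, with high probability, the following hold for every $\alpha\ge\Gamma/\lambda_0$.
\begin{enumerate}
\item Full steps $\eta_k=1$ stay in $\cW$ and give $V_k\le4mn\|y\|^2\lambda_0^{-2}m^{-2k}$.
\item The constant step $\eta=\min\{1,\alpha\lambda_0^2/(8\sqrt{mn}\|y\|)\}$ stays in $\cW$ and gives $V_{k+1}\le(1-\eta/4)V_k$.
\item Let $\eta_k\in[0,1]$ be arbitrary. If $\cR(u^{(k)})\le\cR(u^0)$ for all $k\le\bar k$, and $V_{\bar k}\le\tau^2/m$, then
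\[
\bar k\ge\frac1{\Gamma\alpha\lambda_0^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Line search can be exponentially slower]
Part (c) covers backtracking, exact line search on $[0,1]$, and nonmonotone rules that never exceed the initial loss. At $\alpha=\lambda_0^{-3/2}$ they all need at least $\lambda_0^{-1/2}/\Gamma\ge e^{cm}$ iterations, while $O(\log(1/\lambda_0))$ full steps suffice. Thus a discrete-time analysis of this iteration that rests on a descent lemma cannot give a conditioning-free rate between the two thresholds.
\end{remark}

\section{Gauss--Newton Dynamics for Tanh Networks: An Exponential Lower Bound}\label{sec:tanh}

The Jacobian of a tanh network is not a Cauchy matrix. Analyticity and the preservation of order still force breakdown, although our argument does not locate the threshold in terms of $\lambda_0$.

\begin{assumption}\label{as:tanh}
Fix $A>1$ and $0<x_-<x_+\le1$. We have $m<n\le m^A$, the inputs lie in $[x_-,x_+]$, and every subinterval of length $1/m$ contains an input. The labels are $y=y^\circ+\tau\xi$, where $y^\circ\in[-1,1]^n$ is deterministic and $\xi\sim\mathcal N(0,I_n)$ is independent of the initialization.
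\end{assumption}

\begin{theorem}[Breakdown for tanh]\label{thm:tanh}
Let $\sigma=\tanh$ and fix $\delta\in(0,1)$. Under Assumption~\ref{as:tanh}, there is $c>0$ such that the following holds for all large $m$ and each $\tau\in[e^{-cm},1]$. With probability at least $1-\delta$, every $\alpha\le e^{cm}$ gives
\[
T\le\alpha e^{-2cm},\qquad \inf_{t<T}\cR(w_t)\ge(1-2e^{-cm})\cR(w_0),
\]
and the least singular value of $\D f(w_t)$ has lower limit zero as $t\uparrow T$.
\end{theorem}

The proof, in Appendix~\ref{app:tanh}, finds a fixed direction in which the predictor manifold is exponentially thin, but which stays almost tangent along the flow. The noise drives the predictor in this direction until it has no room left.

\begin{remark}[Other activations and dimensions]
The logistic sigmoid is $\frac12(1+\tanh(\cdot/2))$ and the network is centered, so Theorem~\ref{thm:tanh} covers it as well. If inputs in $\bR^d$ lie on the coordinate axes, the flow splits into $d$ univariate flows. Our upper bounds on $T$ therefore give examples of breakdown in every fixed dimension. We make no claim for generic inputs in dimension $d\ge2$.
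\end{remark}

\section{Conclusions}

For the univariate arctan networks studied here, the Gauss--Newton flow converges above the output scale $\lambda_0^{-1+o(1)}$ and breaks down below it. Loss-decreasing discretizations with steps in $[0,1]$ need the larger scale $\lambda_0^{-2+o(1)}$ to keep the rate. For tanh networks an exponential scale is also necessary, and the exact exponent remains open. So does the case of biases or generic multivariate inputs, where neurons can move around one another and our trapping argument does not apply.

\appendix

\section{Proofs Omitted from Section~\ref{sec:arctan}}\label{app:arctan}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
The $|w_{0,i}|$ are independent, with a density that is at most $1$ everywhere and at least $0.48$ on $[0,1]$. Part (a) follows from a union bound over pairs, the Gaussian tail bound and the law of large numbers. For (b), divide $[0,\log m]$ into $O(m)$ cells of length $\gamma/2$. A cell in $[0,1]$ is empty with probability at most $m^{-2.4}$. By Chernoff's bound, a cell contains more than $C\log m$ points with probability at most $m^{-2}$. Part (c) fails with probability at most $2m2^{-L}\le2/m$. For (e), apply Lemma~\ref{lem:zeros} to $p=d_1\ell_1(u^0)$, which has $F_p(u_1^0)=d_1$ and at least $m/2-1$ zeros in $[0,1]$, and use \eqref{eq:dstar}.

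For (d), let $Z\sim\mathcal N(0,1)$ and $Y_v=\log|1-v^2/Z^2|$. The Fourier representation of the logarithm gives
\[
\bE Y_v=2\bE\log\frac{|Z-v|}{|Z|}=2\int_0^\infty e^{-t^2/2}\,\frac{1-\cos vt}{t}\dd t .
\]
Its derivative is $2H(v)$, where $H(v)=\int_0^\infty e^{-t^2/2}\sin(vt)\dd t$ solves $H'+vH=1$ with $H(0)=0$. The function $H_0=v/(1+v^2)$ has $H_0'+vH_0=(1+v^4)/(1+v^2)^2\le1$. Hence $H\ge H_0$ for $v\ge0$, and $\bE Y_v\ge\log(1+v^2)$. Since $\bar x<1$, there is $c\in(0,1]$ with
\[
\bE Y_v-\log(1+\bar x^2v^2)\ge\mu(v):=c\min(v^2,1).
\]

Let $g(t)=\log|1-t^{-2}|$. The function $g^2e^{|g|/4}$ is integrable on $\bR$, and $Z/v$ has density at most $v$. So there is $C\ge1$ such that, for $0<\vartheta\le\frac14$,
\[
\bE e^{-\vartheta Y_v}\le1-\vartheta\bE Y_v+\vartheta^2\bE\big[Y_v^2e^{|Y_v|/4}\big]\le\exp(-\vartheta\bE Y_v+C\vartheta^2v).
\]
Take $\vartheta=\mu(v)/(4Cv)$. A sum of $m-1$ independent copies of $Y_v$ then falls below its mean by $(m-1)\mu(v)/2$ with probability at most $\exp(-cm\mu(v)^2/v)$. For $v\in[\bar u,\log m]$, this is at most $\exp(-cm^{1/16})$.

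Condition on each of the $m$ unordered weights in turn and take a union bound. With high probability, every $i$ with $u_i^0\in[\bar u,\log m]$ satisfies
\[
X_i:=\sum_{l\ne i}\log|1-s_i^0/s_l^0|\ge(m-1)\log(1+\bar x^2s_i^0)+cm^{3/8}.
\]
Now $|B_{u^0}'(s_i^0)|=e^{X_i}\prod_{l\ne i}s_l^0$ and $|B_{u^0}'(s_1^0)|\le\prod_{l\ne1}s_l^0$. By Lemma~\ref{lem:cauchy}(a,b),
\[
\frac{d_i}{d_*}\ge\frac{d_i}{d_1}\ge\frac{s_1^0}{s_i^0}\cdot\frac{e^{X_i}}{(1+\bar x^2s_i^0)^{m-1}}\ge m^{-7}e^{cm^{3/8}}\ge e^{m^{1/3}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
By Lemma~\ref{lem:init}(b,d), $u_{i_*}^0<\bar u$ and $\big||u_i|-u^0_{i_*}\big|\le2L\gamma$. Factoring the difference of squares gives, for $l\notin\{i,i_*\}$,
\[
\frac{|s_i-s_l|}{|s^0_{i_*}-s_l^0|}\le\Big(1+\frac{3L\gamma}{|u^0_{i_*}-u_l^0|}\Big)^2 .
\]
At most $C\log^2m$ indices have $|u^0_{i_*}-u_l^0|\le L\gamma$, and each contributes at most $C\log m$ to the logarithm of the product. At most $C2^k\log^2m$ indices have this distance in $[2^kL\gamma,2^{k+1}L\gamma]$, and each contributes at most $6\cdot2^{-k}$. Only $O(\log m)$ values of $k\ge0$ occur. If $i\ne i_*$, the one remaining ratio $|s_i-s_{i_*}|/|s_i^0-s_{i_*}^0|$ is at most $m^6$. Thus $|B_u'(s_i)|\le e^{C\log^3m}|B_{u^0}'(s^0_{i_*})|$. Finally, Lemma~\ref{lem:cauchy}(b,c) gives
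\[
N_u(s_i)\ge\tfrac12(1+2L\gamma)^{-m}N_{u^0}(s_{i_*}^0)\ge e^{-C\log^2m}N_{u^0}(s_{i_*}^0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secant}]
(a) The number $B_u'(s_i)$ is a product of $2(m-1)$ factors $u_i\pm u_l$. Each has modulus at least $m^{-3}/2$ and changes by at most $2\|h\|_\infty$. So its relative change is $O(m^4\|h\|_\infty)$. By Lemma~\ref{lem:cauchy}(b,c), the relative change of $\Lambda_u(s_i)$ is $O(m\log m\,\|h\|_\infty)$. Hence $\|\ell_i(u')-\ell_i(u)\|\le Cm^4\|h\|_\infty\|\ell_i(u)\|$. Applying this first to the pair $u^0,u$ and then to $u,u'$ proves (a).

For (b) and (c) we use the identity $\ip p\Delta=\beta\sum_l\eps_l\int_{u_l}^{u_l'}F_p(v)\dd v$ and two observations. Let $v$ lie between $u_l$ and $u_l'$, and let $\tilde u\in\cW$ be $u$ with $u_l$ replaced by $v$. First, if $F_p(u_q)=0$ for all $q\ne l$, then
\begin{equation}\label{eq:one}
|F_p(v)|\le d_l(\tilde u)\|p\|\le2d_l\|p\| .
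\end{equation}
Second, a zero can be divided out. If $F_p(u_l)=0$, then
\begin{equation}\label{eq:div}
F_p(v)=(v^2-s_l)F_{p'}(v)\quad\text{for all }v,\qquad p_j'=-\frac{p_j}{s_l+b_j},\qquad\|p'\|\le\|p\| .
\end{equation}

(c) Let $p$ be a unit normal vector at $u$. Then $F_p$ vanishes at every $u_q$, so \eqref{eq:one} applies to $p'$. This gives $|F_p(v)|\le C\log m\,|h_l|d_l$. Integrating and summing over $l$ proves (c).

(b) Let $p=d_i\ell_i(u)$, so that $\|p\|\le2$. For $l\ne i$, take $p'$ from \eqref{eq:div} and put $p''=p+(s_l-s_i)p'$. Then $\|p''\|\le C\log^2m$, and $F_{p''}(v)=(v^2-s_i)F_{p'}(v)$ vanishes at every $u_q$ with $q\ne l$. By \eqref{eq:one},
\[
|F_p(v)|=\frac{|v-u_l|}{|v-u_i|}\cdot\frac{v+u_l}{v+u_i}\,|F_{p''}(v)|\le Cm^3\log^2m\,\|h\|_\infty d_l .
\]
For $l=i$, the vector $\phi(v)-\ell_i(\tilde u)/\|\ell_i(\tilde u)\|^2$ lies in the span of the $\phi(u_q)$ with $q\ne i$. So (a) gives
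\[
F_p(v)=d_i\frac{\ip{\ell_i(u)}{\ell_i(\tilde u)}}{\|\ell_i(\tilde u)\|^2}=d_i\big(1+O(m^4\|h\|_\infty)\big).
\]
After integrating and summing, the total error is at most $Cm^4\log^2m\,\|h\|_\infty\|h\|_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Condition on the initialization and put $\psi_*=\psi_{u^0}(s_1^0)$. The variable $\ip{\psi_*}{e+\tau\xi}$ is Gaussian with variance $\tau^2$. With high probability its modulus is at least $\tau/\log m$. Let $\chi$ be its sign. For $u\in\cU$, $i\le K_1$ and $\psi=\psi_u(s_i)$, we have
\[
\ip\psi y-\ip{\psi_*}{e+\tau\xi}=\ip{\psi}{(y^\circ(x_j))_j}+\ip{\psi-\psi_*}e+\tau\ip{\psi-\psi_*}\xi .
\]
We show that each term on the right is $o(\tau/\log m)$, uniformly in $u$ and $i$.

The teacher vector is a fixed combination of integrals $\int_0^v\phi$. The function $F_\psi$ vanishes at the $u_l$ with $l\ne i$, and at least $m/2-1$ of them lie in $[-2,2]$. By Lemma~\ref{lem:zeros}, the first term is at most $e^{-cm}$ in modulus.

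By Lemma~\ref{lem:cauchy}(b,c), $\|\psi-\psi_*\|\le7\kappa\le Cm^{-5/8}\log m$. So the second term is $O(\tau m^{-1/40}\log m)$.

For the third term we use a net of polynomial size. We have
\[
\log|B_u(-b_j)|=m\log b_j+\sum_l\log(1+s_l/b_j).
\]
The sum over $l>K_1$ varies by at most $1/n$ on $\cU$. For $l\le K_1$ we have $s_l\le4m^{-5/8}$. Truncating the logarithms at an order $q_0$ that depends only on $A$ thus costs at most $1/n$ in total. The truncated sum depends only on the power sums $\sum_{l\le K_1}s_l^q\in[0,m]$ for $1\le q\le q_0$, with coefficients at most one in modulus. Round these power sums and $s_i$ to multiples of $1/n$. This splits the pairs $(u,i)$ into at most $m^C$ classes, and by Lemma~\ref{lem:cauchy}(b,c), $\psi$ varies by at most $C/n$ in each class. A Gaussian union bound over one representative of each class gives, with high probability,
\[
\sup_{u,i}|\ip{\psi-\psi_*}\xi|\le C\kappa\sqrt{\log m}+C\|\xi\|/n=o(1/\log m).\qedhere
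\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Here $\omega\le\|y\|/\Gamma\le m^{-8}$, so \eqref{eq:sub}--\eqref{eq:pl} apply.

(a) Let $u\in\cW$, $h=u^\star-u$, $\Delta=z(u^\star)-z(u)$ and $u^+=u+G(u)$. Since $r=r^\star+\Delta$ and $\ip{\ell_i(u^\star)}{r^\star}=0$,
\[
\eps_i(u_i^+-u_i^\star)=\big(\ip{\ell_i(u)}\Delta/\beta-\eps_ih_i\big)+\ip{\ell_i(u)-\ell_i(u^\star)}{r^\star}/\beta .
\]
Lemma~\ref{lem:secant} and $\|h\|_\infty\le\|h\|_*/d_*$ give $\|u^+-u^\star\|_*\le(2m^{-2}+Cm^4\omega)\|h\|_*\le\|h\|_*/m$. Initially $\|h\|_*\le4\|y\|/\beta$ by \eqref{eq:reach}. By induction, $\|u^{(k)}-u^\star\|_\infty\le2\omega m^{-k}$ and the iterates stay in $\cW$. Now use \eqref{eq:growth} and $\|\Delta\|\le\beta m\sqrt n\|h\|_\infty$.

(b) Let $u\in\cW$ have $\cR(u)\le\cR(u^0)$. By \eqref{eq:sub}, $u^+=u+\eta G(u)$ lies in $\cW$. By Taylor's formula and \eqref{eq:reach}, $z(u^+)=z(u)+\eta P_ur+E$ with
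\[
\|E\|\le\beta m\sqrt n\,\eta^2\|G(u)\|_\infty^2\le\frac{\sqrt{mn}\,\eta^2\|P_ur\|^2}{\alpha\lambda_0^2}\le\frac{\eta\|P_ur\|^2}{8\|y\|}.
\]
Hence
\[
\cR(u^+)\le\cR(u)-\tfrac\eta2\|P_ur\|^2+\|y\|\|E\|+\tfrac12\|E\|^2\le\cR(u)-\tfrac\eta4\|P_ur\|^2 .
\]
The claim follows from \eqref{eq:pl} and induction.

(c) \emph{The initial direction.} Let $a=G(u^0)$ and $I=\{i_*,\dots,i_*+L\}$. Then $\|a\|_\infty\le\omega$ and $\beta d_i|a_i|=|\ip{\psi_{u^0}(s_i^0)}y|$. By a Gaussian small-ball bound, with probability $1-O(L/\log^2m)$ we have, for all $i\in I$,
\begin{equation}\label{eq:a}
\beta d_i|a_i|\ge\tau/\log^2m,\qquad\text{and hence}\qquad|a_i|\ge\omega e^{-C\log^3m}.
\end{equation}
The second inequality uses Lemma~\ref{lem:fast} and \eqref{eq:dstar}.

Consider $M=\sum_{i=1}^m\eps_ia_i^2\phi_1'(u_i^0)$. The numbers $a_i^2$ depend on $u^0$ and $y$, but not on the signs. Also $|\phi_1'(u_i^0)|=2u_i^0x_1^3/(1+s_i^0x_1^2)^2\ge m^{-C}$. The Littlewood--Offord inequality of \citet{erdos} says that a sum of $L$ terms of modulus at least $t$, with independent uniform signs, lies in a given open interval of length $2t$ with probability $O(L^{-1/2})$. Apply it to the signs in $I$. With high probability,
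\begin{equation}\label{eq:M}
|M|\ge\min_{i\in I}a_i^2|\phi_1'(u_i^0)|\ge\omega^2e^{-C\log^3m}.
\end{equation}
These events do not depend on $\alpha$ or on the step sizes.

\emph{The iterates follow a line.} Let $u\in\cW$ have $\cR(u)\le\cR(u^0)$. Then $\|u-u^0\|_\infty\le\|u-u^0\|_*/d_*\le2\omega$. Lemma~\ref{lem:secant}(a,b) gives, in the sup norm,
\[
G(u)=a-(u-u^0)+O(m^5\omega^2).
\]
By \eqref{eq:sub} and induction, the iterates up to $\bar k$ lie in $\cW$, so this applies to them. Put $\pi_k=\prod_{j<k}(1-\eta_j)$. The error $E_k=u^{(k)}-u^0-(1-\pi_k)a$ satisfies $E_{k+1}=(1-\eta_k)E_k+\eta_kO(m^5\omega^2)$. It is therefore $O(m^5\omega^2)$, uniformly in $k$. Since $G(u^\star)=0$,
\begin{equation}\label{eq:line}
G(u^{(k)})=\pi_ka+O(m^5\omega^2),\qquad u^\star-u^{(k)}=\pi_ka+O(m^5\omega^2).
\end{equation}
Suppose that $\pi_{\bar k}\ge\frac12$. Since $\omega\le\|y\|/\Gamma$, \eqref{eq:a} and \eqref{eq:line} give $\|u^\star-u^{(\bar k)}\|_*\ge d_*|a_{i_*}|/4$. Then \eqref{eq:reach} and \eqref{eq:growth} give $V_{\bar k}\ge\tau^2/(256\log^4m)>\tau^2/m$, a contradiction. So there is a first index $k'\le\bar k$ with $\pi_{k'}<\frac12$, and it satisfies
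\[
\tfrac12\le\sum_{k<k'}\eta_k\le1+\log2\le2 .
\]

\emph{The second-order errors accumulate.} For $k<k'$, expand the first output by Taylor's formula and use \eqref{eq:line}:
\[
z_1(u^{(k+1)})-z_1(u^{(k)})=\eta_k\big(P_{u^{(k)}}r^{(k)}\big)_1+\tfrac\beta2\eta_k^2\big(\pi_k^2M+O(m^6\omega^3)\big).
\]
By \eqref{eq:M}, the last bracket has the sign of $M$ and modulus at least $|M|/8$. Sum over $k<k'$, using $\|r^{(k)}\|\le\|y\|$ and $\|z(u^{(k')})\|\le2\|y\|$. This gives $\beta|M|\sum_{k<k'}\eta_k^2\le64\|y\|$. By the Cauchy--Schwarz inequality,
\[
\bar k\ge k'\ge\frac{(\sum_{k<k'}\eta_k)^2}{\sum_{k<k'}\eta_k^2}\ge\frac{\beta|M|}{256\|y\|}\ge\frac{\|y\|e^{-C\log^3m}}{256\sqrt m\,\alpha\lambda_0^2}\ge\frac1{\Gamma\alpha\lambda_0^2}.
\]
The last step uses $\|y\|\ge\tau/\log^2m$, which follows from \eqref{eq:a}.
\end{proof}

\section{Proof Omitted from Section~\ref{sec:tanh}}\label{app:tanh}

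\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
\emph{Step 1: a fixed fraction of the neurons stays bounded.} The function $H(v)=1-\tanh(vx_1)$ is decreasing, with values in $(0,2)$. Put
\[
\Sigma(u)=m^{-1/2}\sum_i\eps_iH(u_i)=\Sigma(u^0)-z_1(u)/\alpha,\qquad Z_l=\eps_1+\dots+\eps_l .
\]
By the Berry--Esseen theorem and Kolmogorov's maximal inequality, there are constants $c_0,c_1\in(0,1)$ and $M>0$ such that, with $n_0=\lfloor c_1m\rfloor$ and with probability at least $1-\delta/2$,
\[
|\Sigma(u^0)|\ge4c_0,\qquad\max_{l\le n_0}|Z_l|\le\tfrac12c_0\sqrt m,\qquad\max_{l\le m}|Z_l|\le M\sqrt m .
\]
Choose $R\ge1$ with $2M(1-\tanh(x_-R))\le c_0$. Suppose that $u_{n_0}>R$ at some time. By \eqref{eq:basic}, $H(u_i)$ decreases in $i$. Summation by parts, separately over $i\le n_0$ and $i>n_0$, gives $|\Sigma(u)|\le c_0+2MH(R)\le2c_0$. This forces $\|z\|\ge2c_0\alpha$. Hence, for all $\alpha$ and all
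\begin{equation}\label{eq:window}
t<\min\{T,c_0\alpha/\|y\|\},
\end{equation}
at least $n_0$ distinct neurons lie in $[-R,R]$.

\emph{Step 2: a fixed subspace is almost tangent.} Let $q=\lfloor c_2m\rfloor$, where $c_2$ is small. Divide $[\max(x_-,x_+/2),x_+]$ into $2q$ equal intervals, and pick an input from every second one. For these inputs put $\rho_j=\pi/(2x_j)\in[\pi/(2x_+),\pi/x_+]$, indexed in increasing order by $1\le j\le q$. Then $|\rho_j-\rho_l|\ge c|j-l|/q$. Up to \eqref{eq:lower}, constants depend only on $x_\pm$.

Let $p$ be a unit vector supported on the chosen inputs. In the disc $|v|\le5\pi/(4x_+)$, the only singularities of $F_p$ are poles of order at most two at $\pm\mathrm i\rho_j$. Thus
\[
\Phi(v)=F_p(v)\prod_{j\le q}(v^2+\rho_j^2)^2
\]
is holomorphic on this disc and bounded by $e^{Cq}$. At an index with $|p_j|\ge q^{-1/2}$,
\[
|\Phi(\mathrm i\rho_j)|\ge c|p_j|\prod_{l\ne j}(\rho_l^2-\rho_j^2)^2\ge e^{-Cq},
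\]
because $\prod_{l\ne j}(|l-j|/q)\ge(q-1)!/(2q)^{q-1}\ge(2e)^{-q}$. The two-constants theorem \citep{ransford} gives
\[
|\Phi(\mathrm i\rho_j)|\le\Big(\max_{[-1,1]}|\Phi|\Big)^{\vartheta}\Big(\max_{\text{disc}}|\Phi|\Big)^{1-\vartheta}.
\]
Here $\vartheta$ is the harmonic measure of $[-1,1]$ at $\mathrm i\rho_j$ in the slit disc, which is bounded below by a constant. So $\max_{[-1,1]}|F_p|\ge e^{-Cq}$. Since $|F_p'|\le\sqrt q$ on $\bR$, we obtain
\begin{equation}\label{eq:lower}
\int_{-1}^1F_p(v)^2\dd v\ge e^{-C_2q}.
\end{equation}
By the Courant--Fischer theorem, the top $q$ eigenvalues of $\int_{-1}^1\phi\phi^\top\dd v$ are at least $e^{-C_2q}$. Let $\cE$ be the span of the corresponding eigenvectors. At a time in \eqref{eq:window}, a unit normal vector $p$ has $n_0$ zeros of $F_p$ in $[-R,R]$. By Lemma~\ref{lem:zeros}, its projection onto $\cE$ has squared norm at most
\[
e^{C_2q}\int_{-1}^1F_p^2\dd v\le8ne^{C_2q}(\tanh\pi R)^{2n_0}.
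\]
Fix $c_2$ so small that this is exponentially small in $m$. Then so is $\|P_u^\perp\psi\|$, for every unit vector $\psi\in\cE$.

\emph{Step 3: a thin direction.} Since $\dim\cE=q$, there is a unit vector $\psi\in\cE$ orthogonal to $(x_j^l)_{j\le n}$ for $0\le l\le q-2$. It depends only on the inputs. The functions $x\mapsto\tanh(vx)$ with $v\in\bR$ are holomorphic and uniformly bounded on the sector $|\arg x|\le\pi/4$, which contains an ellipse with foci $x_\pm$. By Bernstein's theorem \citep[Theorem~8.2]{trefethen}, each of them is within $Ce^{-cq}$ of a polynomial of degree $q-2$ on $[x_-,x_+]$. Thus $|\ip\psi{z(u)}|\le C\alpha\sqrt{mn}\,e^{-cq}$ for every $u\in\bR^m$.

\emph{Step 4: the lifespan.} By Steps 2 and 3, we can fix $c>0$ such that, at all times in \eqref{eq:window},
\[
\|P_u^\perp\psi\|\le e^{-5cm},\qquad|\ip\psi z|\le\alpha e^{-5cm}.
\]
Let $\tau\in[e^{-cm},1]$. With high probability $|\ip\psi y|\ge e^{-2cm}$ and $\|y\|\le3\sqrt n$. By \eqref{eq:uflow},
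\[
\frac{\mathrm d}{\mathrm dt}\ip\psi z=\ip\psi y-\ip\psi z-\ip{P_u^\perp\psi}r .
\]
For $\alpha\le e^{cm}$, this derivative has constant sign and modulus at least $\frac12e^{-2cm}$. So every time in \eqref{eq:window} is at most $2\alpha e^{-3cm}$. This is less than $c_0\alpha/\|y\|$, and therefore $T\le2\alpha e^{-3cm}\le\alpha e^{-2cm}$.

The bound on the risk follows from \eqref{eq:basic}. If the least singular value stayed bounded below as $t\uparrow T$, then $\dot w_t$ would be bounded. The solution would converge to a regular point and extend past $T$, which is impossible.
\end{proof}

\end{document}
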